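\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\vxi}{\boldsymbol{\xi}}
\newcommand{\vzeta}{\boldsymbol{\zeta}}
\newcommand{\valpha}{\boldsymbol{\alpha}}
\newcommand{\bg}{\overline{g}}
\newcommand{\hpi}{\widehat{\pi}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\renewcommand{\theassumption}{A\arabic{assumption}}
\renewcommand{\theenumi}{\alph{enumi}}
\renewcommand{\labelenumi}{(\theenumi)}

\title{Sharp Error Rates for Particle Filters\\ with Pairwise Interactions}
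\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Augmented resampling splits the resampling step of a particle filter into stages, so that processing elements need only communicate in pairs. For $m$ processing elements with $M$ particles each and $N=mM$, Heine, Whiteley and Cemgil bounded the error of its butterfly version by a multiple of $\sqrt{\log_2(m)/N}$, uniformly in time. They conjectured that this rate is sharp for fixed $M$.

We determine the order of the error for every choice of the interaction matrices. We then show that the least time uniform error attainable by augmented resampling in $T\geq\log_2 m$ pairwise stages is of order
\[
\sqrt{\frac1N\Big(1+\frac{(\log_2 m)^2}{T\log_2(2M)}\Big)}.
\]
Thus the known rate can be improved without adding a stage, and the Monte Carlo rate is reached exactly when $T$ is at least of order $(\log_2 m)^2/\log_2(2M)$. For the butterfly itself we prove the conjecture, with the exact constant and a central limit theorem.
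\end{abstract}

\section{Introduction}

A particle filter is easily spread over many processing elements (PEs) as long as its particles only move and are weighted. Resampling is the difficulty, because it makes each new particle depend on all the old ones. \citet{hwc18} proposed to carry it out in stages, with the PEs communicating in pairs along a butterfly network. Suppose that there are $m=2^S$ PEs with $M$ particles each, and let $N=mM$. Their main result, Theorem 1 of that paper, bounds the error of the resulting filter in mean of order $r$ by a multiple of $\sqrt{S/N}$. Under a mixing condition the bound is uniform in time.

This leaves two questions.
\begin{enumerate}
\item Is the factor $\sqrt S$ really present in the error of the butterfly? \citet{hwc18} conjecture that it is, when $M$ is fixed and $m\to\infty$.
\item Can other pairwise interactions do better, and by how much?
\end{enumerate}
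We answer both. The basis is a strengthening of their theorem in which the hypothesis on the interactions is weaker, $S$ is replaced by a quantity that is never larger, and there is a matching lower bound.

\subsection{Particle filters and their parallelisation}

Let $\pi_0$ be the initial distribution and $f$ the transition kernel of a hidden Markov model on a measurable space $\X$. The observations are fixed, and $g_n$ is the likelihood of the observation at time $n$. The filtering and prediction distributions satisfy
\[
\hpi_n(\varphi)=\frac{\pi_n(g_n\varphi)}{\pi_n(g_n)},\qquad \pi_{n+1}(\varphi)=\hpi_n(f(\varphi)),\qquad n\geq0 .
\]
A particle filter starts from an i.i.d.\ sample $\vzeta_0=(\zeta_0^1,\dots,\zeta_0^N)$ from $\pi_0$. At time $n$ it resamples $\vzeta_n$ with weight function $g_n$ to obtain $\widehat\vzeta_n$, and then draws $\zeta^i_{n+1}\sim f(\widehat\zeta_n^i,\cdot)$ independently over $i$. We write $\pi_n^N$ and $\hpi_n^N$ for the empirical measures of $\vzeta_n$ and $\widehat\vzeta_n$. Multinomial resampling gives the bootstrap filter of \citet{gss93}, whose error is of order $N^{-1/2}$, uniformly in time for mixing models \citep{dm04}.

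Augmented resampling was introduced by \citet{hwcg14}. For the radix-$d$ butterfly, which for $d=2$ is the case $M=1$ above, they proved a central limit theorem at fixed times with scaling $\sqrt{N/\log_d N}$. They also gave a two stage scheme with scaling $\sqrt N$, in which a particle may have $N/d$ possible parents. \citet{h23} obtained a time uniform bound, again of order $\sqrt{S/N}$, for an adaptive island version of the butterfly. We know of no earlier lower bound that covers all choices of the interaction matrices.

The rate $N^{-1/2}$ is available under limited communication for algorithms of other kinds. The $\alpha$SMC method of \citet{wlh16} carries unequal weights from one time to the next, and \citet{sen22} showed that it attains this rate uniformly in time when the spectral gap of the interaction is large relative to the variation of $g_n$. One may also compute offspring numbers globally and then route the copies accordingly \citep{vms21}. Our lower bounds do not apply to these methods. They concern augmented resampling, in which the interaction matrices are fixed in advance and the output is unweighted.

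\subsection{Augmented resampling}\label{sec:intro ar}

\begin{assumption}\label{ass:scheme}
$N\geq2$, and $A_1,\dots,A_T$ are row stochastic $N\times N$ matrices such that $A_T\cdots A_1=\ones_{1/N}$, the matrix with all entries equal to $1/N$.
\end{assumption}

We call such a sequence a \emph{scheme} with $T$ stages. Unlike \citet{hwcg14,hwc18}, we do not require the matrices to be doubly stochastic. Given a sample $\vxi_0=(\xi_0^1,\dots,\xi_0^N)$ and a positive function $g$, augmented resampling sets $V_0^k=g(\xi_0^k)$ and, for $t=1,\dots,T$ and $k=1,\dots,N$,
\begin{equation}\label{eq:algorithm}
V_t^k=\sum_j A_t^{kj}V_{t-1}^j,\qquad
\P(J_t^k=j\mid\vxi_0)=\frac{A_t^{kj}V_{t-1}^j}{V_t^k},\qquad
\xi_t^k=\xi_{t-1}^{J_t^k}.
\end{equation}
The indices $J_t^k$ are independent given $\vxi_0$, and the output is $\vxi_T$. This is Algorithm 3 of \citet{hwc18}. Multiplying $g$ by a constant does not change the law of the output.

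When $N=mM$ with $m=2^S$ and $S\geq1$, we write a position as $k=(x,y)$, where $x\in\{0,1\}^S$ is the PE and $y\in\{0,\dots,M-1\}$ is the slot within it. A scheme is \emph{pairwise} if for each $t$ the PEs can be divided into groups of at most two so that $A_t^{kj}=0$ whenever $k$ and $j$ lie in different groups. Each stage is then one round of communication. A row of $A_T\cdots A_1$ is supported on at most $2^T$ PEs, so necessarily $T\geq S$. The \emph{butterfly} is the pairwise scheme $B_1,\dots,B_S$ in which row $(x,y)$ of $B_s$ is uniform on the $2M$ positions whose PE agrees with $x$ except possibly in bit $s$.

The ancestor of $\xi^k_t$ is the index $\alpha_t^k$ defined by $\alpha_0^k=k$ and $\alpha_t^k=\alpha_{t-1}^{J_t^k}$. Let $O^a=\#\{k:\alpha_T^k=a\}$ be the number of offspring of input $a$, and let the subscript $0$ on $\P$, $\E$ and $\Var$ refer to the case $g\equiv1$. The \emph{offspring variance} of the scheme is
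\[
K:=\frac1N\sum_{a=1}^N\Var_0(O^a).
\]
It depends only on the matrices.

Section \ref{sec:resampling} shows that $K$ controls a single resampling step for arbitrary weights. In Section \ref{sec:filter}, Theorem \ref{thm:general} shows that the error of the filter is of order $\sqrt{K/N}$. Theorem \ref{thm:tradeoff} in Section \ref{sec:tradeoff} finds the least $K$ of a pairwise scheme, up to absolute constants, for all $m$, $M$ and $T$. Theorem \ref{thm:butterfly} in Section \ref{sec:butterfly} gives the exact fluctuations of the butterfly filter. The lemmas are proved in the appendices.

\subsection{Notations}

For a function, $\|\varphi\|$ is the supremum norm, and for a random variable, $\|Z\|_r=\E[|Z|^r]^{1/r}$. The bounded measurable functions on $\X$ form $\cB(\X)$. The strictly positive ones form $\cB_+(\X)$, and those with $\|\varphi\|\leq1$ form $\cB_1(\X)$. For a probability measure $\pi$ we write $\Var_\pi(\varphi)=\pi(\varphi^2)-\pi(\varphi)^2$. Sums over $a,b,i,j,k$ run over all $N$ positions. Entropy $H$ and mutual information $I$ use natural logarithms.

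\section{Augmented resampling with general matrices}\label{sec:resampling}

Fix an $\X^N$ valued random variable $\vxi_0$ and functions $g\in\cB_+(\X)$ and $\varphi\in\cB(\X)$. Define
\begin{align*}
R&:=\Big(\frac1N\sum_i g(\xi_0^i)\Big)\Big(\frac1N\sum_i\varphi(\xi_T^i)\Big)-\frac1N\sum_i g(\xi_0^i)\varphi(\xi_0^i),\\
D(x,x')&:=\tfrac12\, g(x)g(x')\big(\varphi(x)-\varphi(x')\big)^2,\qquad x,x'\in\X .
\end{align*}

\begin{proposition}\label{prop:resampling}
Assume \eqref{ass:scheme}. Then $\E[R\mid\vxi_0]=0$ and the following hold.
\begin{enumerate}
\item There is a symmetric nonnegative matrix $W$, depending only on the scheme, such that
\[
\E[R^2\mid\vxi_0]=\frac1{N^2}\sum_{a\neq b}W^{ab}D(\xi_0^a,\xi_0^b),\qquad \sum_{a\neq b}W^{ab}=NK .
\]
\item For each $r\geq1$ there is $b_r<\infty$, depending only on $r$, such that
\[
\|R\|_r\leq b_r\|g\|\|\varphi\|\sqrt{K/N}.
\]
\end{enumerate}
\end{proposition}

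\subsection{Properties of lineages}

Let $\cF_t$ be generated by $\vxi_0$ and the indices of stages $1,\dots,t$. Put
\[
P_t:=A_t\cdots A_1,\qquad \mu_t^k:=\sum_i(A_T\cdots A_{t+1})^{ik},\qquad Y_t^k:=V_t^k\varphi(\xi_t^k),
\]
where an empty product is the identity. Then $\mu_{t-1}=\mu_tA_t$ and $\mu_0^k=\mu_T^k=1$. The weights $V_t=P_tV_0$ are $\cF_0$-measurable and at most $\|g\|$, and $V_T^k=N^{-1}\sum_ig(\xi_0^i)$. By \eqref{eq:algorithm}, the coordinates of $Y_t$ are independent given $\cF_{t-1}$, and
\begin{equation}\label{eq:one step}
\E[Y_t\mid\cF_{t-1}]=A_tY_{t-1}.
\end{equation}
Hence $X_t:=\sum_k\mu_t^kY_t^k$ is a martingale, and $NR=X_T-X_0$. For doubly stochastic matrices $\mu_t^k\equiv1$, and this is the martingale used by \citet{hwc18}. Its predictable variation is
\begin{equation}\label{eq:theta}
\Theta:=\sum_{t=1}^T\theta_t,\qquad \theta_t:=\Var(X_t\mid\cF_{t-1})=\sum_k(\mu_t^k)^2\Var(Y_t^k\mid\cF_{t-1}).
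\end{equation}

A \emph{lineage} is a Markov chain $\gamma_T,\gamma_{T-1},\dots,\gamma_0$ which moves from $\gamma_t$ to $\gamma_{t-1}$ according to $A_t$. Assumption \eqref{ass:scheme} says that $\gamma_0$ is uniform for every starting point. Take independent lineages started from $i$ and $j$. Let $q_{ij}(t,k)$ be the probability that $t$ is the largest index at which they coincide and that they are then at $k$. The probability that they meet at all is $c^{ij}:=\sum_{t=0}^T\sum_kq_{ij}(t,k)$. Expressing second moments through meeting lineages is a classical device, used for the voter model by \citet{hl75} and for particle filters by \citet{cdg11}, \citet{hwcg14} and \citet{h23}. Here the lineages do not depend on the weights.

\begin{lemma}\label{lem:cov}
Assume \eqref{ass:scheme}. For all $i,j$ and $0\leq u\leq T$,
\[
\Cov(Y_T^i,Y_T^j\mid\cF_u)=\sum_{t>u}\sum_kq_{ij}(t,k)\Var(Y_t^k\mid\cF_u)\in\big[0,\;c^{ij}\|g\|^2\|\varphi\|^2\big].
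\]
\end{lemma}

Under $\P_0$, the law of $\alpha_t^k$ given the ancestors $\valpha_{t-1}$ of the previous stage is $\nu_t^k(a):=\sum_jA_t^{kj}\ind[\alpha_{t-1}^j=a]$. Set
\[
G_t^k:=\E_0\Big[1-\sum_a\nu_t^k(a)^2\Big]\in[0,1].
\]
This vanishes if row $k$ of $A_t$ has only one nonzero entry.

\begin{lemma}\label{lem:K}
Assume \eqref{ass:scheme}. Then
\begin{equation}\label{eq:K}
K=\frac1N\sum_{i,j}c^{ij}-1=\frac1N\sum_{t=1}^T\sum_k(\mu_t^k)^2G_t^k .
\end{equation}
Moreover $K\geq1/2$, and $(\mu_t^k)^2\leq\sum_{i,j}c^{ij}\leq3NK$ for all $t$ and $k$. If the matrices are doubly stochastic, then $K\leq T$.
\end{lemma}

\subsection{Proof of Proposition \ref{prop:resampling} by an energy inequality}

Bounding each $\theta_t$ by its largest possible value can lose a large factor. We bound instead the conditional expectation of the variation still to come, and use the argument of the energy inequality \citep{g73}.

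\begin{proof}[Proof of Proposition \ref{prop:resampling}]
The martingale property gives $\E[R\mid\vxi_0]=0$. Iterating \eqref{eq:one step} with the test functions $1$, $\varphi$ and $\varphi^2$ gives
\[
\Var(Y_t^k\mid\cF_0)=\sum_{a\neq b}P_t^{ka}P_t^{kb}D(\xi_0^a,\xi_0^b).
\]
By Lemma \ref{lem:cov}, the first identity in (a) holds with
\begin{equation}\label{eq:W}
W^{ab}:=\sum_{t=1}^T\sum_k\sum_{i,j}q_{ij}(t,k)P_t^{ka}P_t^{kb}.
\end{equation}
Apply that identity with $\X=\{1,\dots,N\}$, $\xi_0^a=a$, $g\equiv1$ and $\varphi$ the indicator of $i$, so that $NR=O^i-1$. Summing over $i$ gives the second identity.

For (b), let $\Lambda:=3NK\|g\|^2\|\varphi\|^2$. By Lemmas \ref{lem:cov} and \ref{lem:K}, for $1\leq u\leq T$,
\[
\E\Big[\sum_{t\geq u}\theta_t\,\Big|\,\cF_{u-1}\Big]=\Var(X_T\mid\cF_{u-1})\leq\Lambda .
\]
Each $\theta_t$ is $\cF_{t-1}$-measurable. Summing out the largest index repeatedly, we obtain for every integer $p\geq1$
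\[
\E[\Theta^p]\leq p!\sum_{t_1\leq\dots\leq t_p}\E[\theta_{t_1}\cdots\theta_{t_p}]\leq p!\,\Lambda^p .
\]
Now reveal the indices $J_t^k$ one at a time, stage by stage. This writes $NR$ as the sum of the martingale differences $\Delta_t^k:=\mu_t^k(Y_t^k-\E[Y_t^k\mid\cF_{t-1}])$. Their conditional variances add up to $\Theta$, and $|\Delta_t^k|\leq2\sqrt\Lambda$ by Lemma \ref{lem:K}. Burkholder's inequality \citep[Theorem 2.11]{hh80} states that
\[
\E[|NR|^{2p}]\leq C_p\big(\E[\Theta^p]+\E[\max_{t,k}|\Delta_t^k|^{2p}]\big)
\]
with $C_p$ depending only on $p$. This proves (b) for $r=2p$, and hence for all $r$.
\end{proof}

\section{Particle filter with a general scheme}\label{sec:filter}

From now on the filter resamples by \eqref{eq:algorithm}, with the same scheme at each time. Our conditions on the model are those of \citet{hwc18}.

\begin{assumption}\label{ass:g}
Every $g_n$ belongs to $\cB_+(\X)$.
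\end{assumption}

\begin{assumption}\label{ass:mix}
For some $\delta\geq1$ and $\epsilon\in(0,1)$, we have $g_n(x)\leq\delta g_n(x')$ and $f(x,\cdot)\geq\epsilon f(x',\cdot)$ for all $n\geq0$ and $x,x'\in\X$.
\end{assumption}

\begin{theorem}\label{thm:general}
Assume \eqref{ass:scheme} and \eqref{ass:g}. The following bounds hold for all $\varphi\in\cB_1(\X)$, with constants that do not depend on $\varphi$, $N$, $T$ or the scheme.
\begin{enumerate}
\item For each $n\geq0$ and $r\geq1$ there is $C_{n,r}<\infty$ such that
\[
\|\pi_n^N(\varphi)-\pi_n(\varphi)\|_r\leq C_{n,r}\sqrt{K/N}.
\]
\item Under \eqref{ass:mix}, $C_{n,r}$ can be chosen independent of $n$.
\item Under \eqref{ass:mix}, there is $c_*>0$ such that for all $n\geq1$
\[
\|\pi_n^N(\varphi)-\pi_n(\varphi)\|_1\geq c_*\Var_{\hpi_{n-1}}(f(\varphi))^{3/2}\sqrt{K/N}.
\]
\end{enumerate}
\end{theorem}

The butterfly has $K\leq S$ by Lemma \ref{lem:K}, so (a) and (b) contain Theorem 1 of \citet{hwc18}. Some variance factor is needed in (c), because resampling has no effect on $\pi_n^N$ when $f(x,\cdot)$ does not depend on $x$.

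\subsection{Preliminary results}

Write $e_p:=\pi_p^N-\pi_p$, $\bg_p:=g_p/\pi_p(g_p)$ and $z_p:=\pi_p^N(\bg_p)=1+e_p(\bg_p)$, with the convention $\bg_{-1}=z_{-1}=1$. The error $R$ at time $p$, for the weight function $\bg_p$ and a test function $\psi$, is
\[
R_p(\psi):=z_p\hpi_p^N(\psi)-\pi_p^N(\bg_p\psi).
\]
Define the local errors by $U_0:=e_0$ and, for $p\geq1$,
\begin{equation}\label{eq:U}
\begin{split}
U_p(\psi)&:=z_{p-1}\pi_p^N(\psi)-\pi_{p-1}^N(\bg_{p-1}f(\psi))\\
&\phantom{:}=R_{p-1}(f(\psi))+z_{p-1}\big(\pi_p^N(\psi)-\hpi_{p-1}^N(f(\psi))\big).
\end{split}
\end{equation}
The last bracket, like $e_0(\psi)$, is an average of $N$ conditionally independent centred variables bounded by $2\|\psi\|$. Burkholder's inequality, Proposition \ref{prop:resampling} and $K\geq1/2$ therefore give
\begin{equation}\label{eq:local}
\|U_p(\psi)\|_r\leq b_r'\|\bg_{p-1}\|\|\psi\|\sqrt{K/N},\qquad p\geq0,
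\end{equation}
where $b_r'$ depends only on $r$.

Fix $n$ and $\varphi\in\cB_1(\X)$, and define functions backwards in time by
\begin{equation}\label{eq:h}
h_n:=\varphi-\pi_n(\varphi),\quad h_{p-1}:=\bg_{p-1}f(h_p),\qquad w_n:=1,\quad w_{p-1}:=\bg_{p-1}f(w_p).
\end{equation}
Then $\pi_p(h_p)=0$ and $\pi_p(w_p)=1$. For $1\leq p\leq n$ we get $U_p(h_p)=z_{p-1}e_p(h_p)-e_{p-1}(h_{p-1})$, that is,
\begin{equation}\label{eq:recursion}
e_p(h_p)=U_p(h_p)+e_{p-1}(h_{p-1})-e_{p-1}(\bg_{p-1})\,e_p(h_p).
\end{equation}
The next estimate is standard, as is the telescoping argument in which we use it \citep[Section 7.4]{dm04}.

\begin{lemma}\label{lem:stability}
Assume \eqref{ass:g} and \eqref{ass:mix}. For $0\leq p\leq n$,
\[
1/\delta\leq\bg_p\leq\delta,\qquad \epsilon/\delta\leq w_p\leq\delta/\epsilon,\qquad |h_p|\leq2(1-\epsilon^2)^{n-p}w_p .
\]
\end{lemma}

\subsection{Convergence}

\begin{proof}[Proof of Theorem \ref{thm:general}]
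For $n=0$, part (a) is \eqref{eq:local}. For $n\geq1$, \eqref{eq:recursion} with $p=n$ gives
\[
|e_n(\varphi)|\leq|U_n(h_n)|+|e_{n-1}(h_{n-1})|+2|e_{n-1}(\bg_{n-1})|.
\]
Since $\|h_n\|\leq2$ and $\|h_{n-1}\|\leq2\|\bg_{n-1}\|$, part (a) follows by induction.

For (b), put $\rho_p:=\pi_p^N(h_p)/\pi_p^N(w_p)$ and $\rho_{-1}:=0$. Then $\rho_n=e_n(\varphi)$, and by \eqref{eq:U}
\[
\rho_p-\rho_{p-1}=\frac{U_p(h_p)-\rho_{p-1}U_p(w_p)}{z_{p-1}\pi_p^N(w_p)},\qquad 0\leq p\leq n.
\]
By Lemma \ref{lem:stability} the denominator is at least $\epsilon/\delta^2$, and both $\|h_p\|$ and $|\rho_{p-1}|\|w_p\|$ are at most $2(\delta/\epsilon)(1-\epsilon^2)^{n-p}$. Apply \eqref{eq:local} and sum over $p$.

For (c), let $R:=R_{n-1}(f(\varphi))$ and $v:=\Var_{\hpi_{n-1}}(f(\varphi))$. We have
\[
R/z_{n-1}=\E[e_n(\varphi)\mid\vzeta_{n-1},\widehat\vzeta_{n-1}]-\E[e_n(\varphi)\mid\vzeta_{n-1}],
\]
so $\|R\|_1\leq2\delta\|e_n(\varphi)\|_1$. The function $D$ associated with $\bg_{n-1}$ and $f(\varphi)$ is nonnegative and satisfies $\pi_{n-1}^{\otimes2}(D)=v$. If $n\geq2$, the particles $\zeta_{n-1}^a$ are independent given $\widehat\vzeta_{n-2}$, and $f(x,\cdot)\geq\epsilon\pi_{n-1}$ for all $x$. If $n=1$, they are i.i.d.\ with law $\pi_0$. In both cases $\E[D(\zeta_{n-1}^a,\zeta_{n-1}^b)]\geq\epsilon^2v$ for $a\neq b$. Proposition \ref{prop:resampling} now gives $\|R\|_2^2\geq\epsilon^2vK/N$ and $\|R\|_4\leq b_4\delta\sqrt{K/N}$. By H\"older's inequality $\|R\|_1\geq\|R\|_2^3/\|R\|_4^2$, which proves (c) with $c_*=\epsilon^3/(2\delta^3b_4^2)$.
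\end{proof}

\section{Optimal pairwise schemes}\label{sec:tradeoff}

By Theorem \ref{thm:general}, choosing a scheme amounts to making $K$ small. Let $K^*(m,M,T)$ be the infimum of $K$ over pairwise schemes with $T$ stages, and put
\[
\ell:=\lfloor\log_2(2M)\rfloor,\qquad\text{so that}\qquad 2^{\ell-1}\leq M<2^\ell .
\]

\begin{theorem}\label{thm:tradeoff}
For all $m=2^S\geq2$, $M\geq1$ and $T\geq S$,
\[
\frac1{13}\Big(1+\frac{S^2}{T\ell}\Big)\leq K^*(m,M,T)\leq38\Big(1+\frac{S^2}{T\ell}\Big).
\]
The upper bound is met by explicit schemes in which paired PEs always differ in one bit. For $T=S$ there is a scheme with $K\leq4+2S/\ell$ which pairs the PEs at each stage as the butterfly does.
\end{theorem}

Together with Theorem \ref{thm:general}(b) and (c), this gives the rate announced in the abstract.

\begin{corollary}\label{cor:rate}
Assume \eqref{ass:g} and \eqref{ass:mix}, and suppose that $\Var_{\hpi_n}(f(\varphi))>0$ for some $n\geq0$ and $\varphi\in\cB_1(\X)$. Let $r\geq1$ and $T\geq S$. The infimum of
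\[
\sup_{n\geq0}\ \sup_{\varphi\in\cB_1(\X)}\|\pi_n^N(\varphi)-\pi_n(\varphi)\|_r
\]
over pairwise schemes with $T$ stages lies between two positive multiples of
\[
\sqrt{\frac1N\Big(1+\frac{(\log_2m)^2}{T\log_2(2M)}\Big)} .
\]
The multiples depend only on $r$ and the model.
\end{corollary}

With $T=S$, the factor $S$ in the butterfly bound is replaced by $1+S/\log_2(2M)$, which is bounded whenever $m$ is at most a fixed power of $M$. With $M$ fixed and $T=O(S)$, no pairwise scheme improves on the rate $\sqrt{\log_2(m)/m}$. In general, the rate $N^{-1/2}$ is attainable if and only if $T$ is at least of order $S^2/\ell$.

\subsection{Lower bound by entropy}

The entropy of the ancestor of a particle has to grow from $0$ to $\log N$. We show that any gain of entropy is paid for in variance. The comparison needed is of the kind studied by \citet{ht01}.

\begin{lemma}\label{lem:entropy}
Let $\nu$ be a probability vector with at most $d\geq2$ nonzero entries, and let $G=1-\sum_a\nu(a)^2$. Then
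\[
H(\nu)\leq\frac{\log d}{\sqrt{1-1/d}}\sqrt G\qquad\text{and}\qquad H(\nu)\leq G\log\frac{\mathrm{e}d}{G},
\]
where the last expression is $0$ if $G=0$.
\end{lemma}

\begin{proposition}\label{prop:entropy}
Assume \eqref{ass:scheme}, and suppose that each row of each $A_t$ has at most $d\geq2$ nonzero entries. Then
\begin{equation}\label{eq:KT}
KT\geq(1-1/d)(\log_dN)^2 .
\end{equation}
If the matrices are doubly stochastic, then also $T\geq KN^{1/K}/(\mathrm{e}d)$.
\end{proposition}

\begin{proof}
We work under $\P_0$. Let $H_t:=N^{-1}\sum_k\mu_t^kH(\alpha_t^k)$, so that $H_0=0$ and $H_T=\log N$. The index $J_t^k$ is independent of $\valpha_{t-1}$. Therefore
\[
H(\alpha_t^k)-\sum_jA_t^{kj}H(\alpha_{t-1}^j)=I(\alpha_t^k;J_t^k)\leq I(\alpha_t^k;J_t^k\mid\valpha_{t-1})\leq\E_0[H(\nu_t^k)].
\]
Multiply by $\mu_t^k/N$ and sum over $k$ and $t$. As $\mu_tA_t=\mu_{t-1}$, the left hand side adds up to $H_T-H_0$, and so
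\begin{equation}\label{eq:budget}
\log N\leq\frac1N\sum_{t=1}^T\sum_k\mu_t^k\,\E_0[H(\nu_t^k)].
\end{equation}
Use the first bound of Lemma \ref{lem:entropy} and Jensen's inequality, and then the Cauchy--Schwarz inequality over the $NT$ pairs $(t,k)$. By \eqref{eq:K} this gives
\[
\sqrt{1-1/d}\,\log_dN\leq\frac1N\sum_{t=1}^T\sum_k\mu_t^k\sqrt{G_t^k}\leq\sqrt{TK}.
\]
In the doubly stochastic case $\mu_t^k\equiv1$, and the $G_t^k$ have average $K/T$. The second bound of Lemma \ref{lem:entropy} is concave in $G$, so \eqref{eq:budget} gives $\log N\leq K\log(\mathrm{e}dT/K)$.
\end{proof}

The constant in \eqref{eq:KT} is best possible. In the radix-$d$ butterfly of \citet{hwcg14} we have $N=d^T$, and each particle chooses uniformly among $d$ parents with distinct ancestors, so $K=(1-1/d)T$ and equality holds. The second part of the proposition explains why \eqref{ass:scheme} drops double stochasticity. With that restriction and $M$ fixed, a pairwise scheme with bounded $K$ would need a number of stages that grows like a power of $m$.

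\begin{proof}[Proof of the lower bound in Theorem \ref{thm:tradeoff}]
If $T<\ell$, then $S^2/(T\ell)<1$ and the claim follows from $K\geq1/2$. Let $T\geq\ell$. Multiply the matrices together in consecutive groups of $\ell$, the last group possibly being shorter. The result is a scheme with $\lceil T/\ell\rceil\leq2T/\ell$ stages, whose rows have at most $2^\ell M\leq4^\ell$ nonzero entries. Its lineages are the original ones observed at fewer indices. They are no more likely to meet, so by \eqref{eq:K} its offspring variance is at most $K$. Now \eqref{eq:KT} with $d=4^\ell$ gives
\[
K\,\frac{2T}{\ell}\geq\frac34\Big(\frac S{2\ell}\Big)^2 .
\]
Hence $1+S^2/(T\ell)\leq2K+32K/3\leq13K$.
\end{proof}

\subsection{A scheme with one pass}\label{sec:one pass}

The butterfly resamples every particle at every stage. The scheme below resamples about once in $\ell$ stages, and in between it only moves particles. The moves exchange a bit of the PE label with a bit of the slot, as is done in parallel fast Fourier transforms \citep{s87}.

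Call the slots $y<2^{\ell-1}$ \emph{active}, and write them as binary words $y_1\cdots y_{\ell-1}$. Call stage $s\in\{1,\dots,S\}$ \emph{mixing} if $s=1$ or $\ell$ divides $S-s$. The number of mixing stages is at most $\min(S,2+S/\ell)$. We define $A_s$ by the move of a lineage from $(x,y)$.
\begin{itemize}
\item At a mixing stage, $x_s$ is redrawn uniformly. Independently, $y$ is redrawn uniformly from the active slots, or from all $M$ slots if $s=1$.
\item At any other stage, let $j=(S-s)\bmod\ell$. If $y$ is active, the bits $x_s$ and $y_j$ are interchanged. Otherwise the lineage stays where it is.
\end{itemize}
Thus $A_s$ pairs the same PEs as $B_s$.

A lineage begins with the mixing stage $S$. Each bit $x_s$ is set once, at stage $s$. It receives either a fresh uniform bit or a bit of $y$ that has not been used since it was drawn. Stage $1$ then makes the slot uniform. So $\gamma_0$ is uniform, and \eqref{ass:scheme} holds.

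If $\gamma_S$ is uniform and $0<t<S$, then $\gamma_t$ is uniform on the positions with an active slot. Hence
\begin{equation}\label{eq:mu2}
\mu_t^k\leq M/2^{\ell-1}<2\qquad\text{for all $t$ and $k$}.
\end{equation}
Only mixing stages contribute to the last sum in \eqref{eq:K}. Since $\sum_k\mu_t^k=N$, each contributes at most $2$, and
\begin{equation}\label{eq:one pass}
K\leq\min(2S,\,4+2S/\ell).
\end{equation}

\subsection{A scheme with several passes}

To profit from more stages, we keep a copy of the input and produce the output in $\lambda$ batches. Each pass then carries a fraction $1/\lambda$ of the lineages, while \eqref{eq:K} is quadratic in their density.

Let $S\geq4$. Write $x=(x',x'')$ with $x'=x_1x_2$ and $x''\in\{0,1\}^{S-2}$. The value of $x'$ divides the PEs into four quarters. Quarter $00$ will store the input, quarter $01$ will resample, and quarter $11$ will collect the output. Let $s_1>\dots>s_L$ be the mixing stages of the one pass scheme for $2^{S-2}$ PEs. Let $\lambda=2^\tau\leq L$, where $\tau\geq0$ is an integer, and put
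\[
E_\beta:=\{x'':(x''_{s_1},\dots,x''_{s_\tau})=\beta\},\qquad\beta\in\{0,1\}^\tau .
\]
The scheme has the following $\lambda S+4$ stages, in order of execution. Copying is done slot by slot, and positions that are not mentioned keep their particle and weight.
\begin{enumerate}
\item[1.] Apply $B_1$ and $B_2$.
\item[2.] For each $\beta$ in turn, perform a pass of $S$ stages. First each PE $(01,x'')$ copies $(00,x'')$. Next, quarter $01$ runs the one pass scheme. Finally each PE $(11,x'')$ with $x''\in E_\beta$ copies $(01,x'')$.
\item[3.] Quarter $01$ copies quarter $11$. Then quarters $00$ and $10$ copy $01$ and $11$, respectively.
\end{enumerate}

\begin{proposition}\label{prop:passes}
These stages form a pairwise scheme with $K\leq22+8L/\lambda$.
\end{proposition}

\begin{proof}
At each stage the paired PEs differ in one fixed bit. A lineage started in a PE with $x''\in E_\beta$ moves to quarter $11$ and waits there for pass $\beta$. That pass takes it to a uniform position in quarter $00$, where it waits again. Then $B_2$ and $B_1$ redraw $x'$ and $y$. Hence \eqref{ass:scheme} holds.

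We use \eqref{eq:K}. The vector $\mu_2$ equals $4$ on a quarter of the positions, $\mu_1$ equals $2$ on half of them, and both vanish elsewhere. The first two stages therefore contribute at most $6$. All other rows with $G_t^k>0$ belong to quarter $01$ at a mixing stage of some pass.

Consider the mixing stage $s_{u+1}$ of pass $\beta$, where $0\leq u<L$, and let $t$ be its index in the whole scheme. On quarter $01$ we have $\mu_t=4\mu^\beta$. Here $\mu^\beta$ is the sum of the laws of $\gamma_{s_{u+1}}$ in the one pass scheme, over all starting positions with $x''\in E_\beta$. The starting values of the bits $x''_{s_1},\dots,x''_{s_u}$ have by then been overwritten without influencing any other coordinate. So $\mu^\beta$ does not depend on the first $\min(u,\tau)$ digits of $\beta$. By \eqref{eq:mu2}, $\sum_\beta\mu^\beta\leq2$ at every position. It follows that
\[
\mu_t^k\leq8\cdot2^{-\min(u,\tau)}\qquad\text{on quarter $01$}.
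\]
The total mass of $\mu_t$ on that quarter is $N/\lambda$, so the stage contributes at most $8\cdot2^{-\min(u,\tau)}/\lambda$. Summing over $u$ and the $\lambda$ passes gives at most $16+8L/\lambda$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:tradeoff}]
Appending identity matrices to a scheme does not change $K$. If $S\leq3$ or $T<3S$, then \eqref{eq:one pass} gives $K\leq6+6S^2/(T\ell)$. Otherwise let $\lambda$ be the largest power of two not exceeding $\min(L,2T/(3S))$. Then $\lambda S+4\leq T$. Since $L\leq2+S/\ell$ and $T\geq3S$,
\[
L/\lambda\leq\max(2,3LS/T)\leq2+3S^2/(T\ell).
\]
Proposition \ref{prop:passes} gives $K\leq38+24S^2/(T\ell)$. The statement for $T=S$ is \eqref{eq:one pass}.
\end{proof}

\section{Particle filter with the butterfly scheme}\label{sec:butterfly}

We return to the filter of \citet{hwc18}. With $h_p$ as in \eqref{eq:h} and $\Gamma_p:=f(h_p^2)-f(h_p)^2$, define
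\[
v_n(\varphi):=\sum_{p=1}^n\Var_{\hpi_{p-1}}(f(h_p)),\qquad
\sigma_n^2(\varphi):=\pi_0(h_0^2)+\sum_{p=1}^n\hpi_{p-1}(\Gamma_p)+\frac{MS}{M+1}\,v_n(\varphi).
\]

\begin{theorem}\label{thm:butterfly}
Assume \eqref{ass:g}, let the scheme be the butterfly, and fix $n\geq0$.
\begin{enumerate}
\item There is $C_n<\infty$ such that for all $m=2^S\geq2$, $M\geq1$ and $\varphi\in\cB_1(\X)$,
\[
\Big|N\,\E\big[(\pi_n^N(\varphi)-\pi_n(\varphi))^2\big]-\sigma_n^2(\varphi)\Big|\leq\frac{C_n}{\sqrt M}.
\]
\item Let $\varphi\in\cB_1(\X)$. Along any sequence of pairs $(m,M)$ for which $N\to\infty$ and $\sigma_n^2(\varphi)/S\to\sigma^2$,
\[
\sqrt{N/S}\,\big(\pi_n^N(\varphi)-\pi_n(\varphi)\big)\longrightarrow\mathcal N(0,\sigma^2)
\]
in distribution, with convergence of all absolute moments.
\item Under \eqref{ass:mix}, $C_n$ can be chosen independent of $n$, and $n$ may vary along the sequence in \textup{(b)}.
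\end{enumerate}
\end{theorem}

For fixed $M$ and $m\to\infty$ the limiting variance is $Mv_n(\varphi)/(M+1)$. If $v_n(\varphi)>0$, it follows that for every $r\geq1$
\[
\|\pi_n^N(\varphi)-\pi_n(\varphi)\|_r\sim\|\mathcal N(0,1)\|_r\sqrt{\frac{v_n(\varphi)}{M+1}}\,\sqrt{\frac{\log_2m}{m}} .
\]
This proves the conjecture, under \eqref{ass:g} alone. For $M=1$ and fixed $n$, the convergence in distribution is due to \citet[Theorem 2]{hwcg14}.

\subsection{Preliminary results}

The first lemma computes $K$. It also shows that the pairs of inputs to which $W$ gives weight have rarely been copied from the same particle at the previous time.

\begin{lemma}\label{lem:butterfly}
For the butterfly,
\[
K=\frac{MS}{M+1}+\frac{M-1}{(M+1)^2}\Big(1-\Big(\frac{M-1}{2M}\Big)^S\Big),
\]
and for every $a$ we have $\sum_{b}W^{ab}\leq S$ and $\sum_{b\neq a}W^{ab}c^{ab}\leq3/M$.
\end{lemma}

Let $\Theta_p(\psi)$ be the predictable variation \eqref{eq:theta} of $NR_p(\psi)$. In the rest of this section and in Appendix \ref{app:butterfly}, $C$ denotes a constant that does not depend on $m$, $M$ or the test function. It may depend on the time under \eqref{ass:g}, but does not when \eqref{ass:mix} also holds.

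\begin{lemma}\label{lem:variation}
Assume \eqref{ass:g}. For the butterfly, every $p\geq0$ and every $\psi\in\cB(\X)$,
\[
\big\|\Theta_p(\psi)/N-K\Var_{\hpi_p}(\psi)\big\|_1\leq C\|\psi\|^2/\sqrt M .
\]
\end{lemma}

\subsection{Convergence}

\begin{proof}[Proof of Theorem \ref{thm:butterfly}]
We have $\sum_{p\leq n}\|h_p\|\leq C$ and $\|\bg_p\|\leq C$, by Lemma \ref{lem:stability} when \eqref{ass:mix} holds. With our convention on $C$, the argument below thus proves (c) along with (a) and (b). We will use that $S^2/\sqrt N\leq C/\sqrt M$, since $S^22^{-S/2}$ is bounded.

Let $\cM:=\sum_{p=0}^nU_p(h_p)$. Sum \eqref{eq:recursion} over $p$, and apply the Cauchy--Schwarz inequality and Theorem \ref{thm:general} with $r=4$. This gives
\begin{equation}\label{eq:remainder}
\|e_n(\varphi)-\cM\|_2\leq CS/N .
\end{equation}
Reveal the initial particles, the resampling indices and the mutations one at a time, in order of execution. By \eqref{eq:U}, $\cM$ is then a sum of martingale differences bounded by $C/N$. The sum $\langle\cM\rangle$ of their conditional variances satisfies
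\[
N\langle\cM\rangle=\pi_0(h_0^2)+\sum_{p=1}^n\Big(\frac{\Theta_{p-1}(f(h_p))}N+z_{p-1}^2\hpi_{p-1}^N(\Gamma_p)\Big).
\]
The last term equals
\[
z_{p-1}\big(R_{p-1}(\Gamma_p)+e_{p-1}(\bg_{p-1}\Gamma_p)+\hpi_{p-1}(\Gamma_p)\big).
\]
By Proposition \ref{prop:resampling} and Theorem \ref{thm:general}, it is within $C\|h_p\|^2\sqrt{S/N}$ of $\hpi_{p-1}(\Gamma_p)$ in $L^1$. Lemmas \ref{lem:butterfly} and \ref{lem:variation} now yield
\begin{equation}\label{eq:bracket}
\|N\langle\cM\rangle-\sigma_n^2(\varphi)\|_1\leq C/\sqrt M .
\end{equation}
By \eqref{eq:remainder} and Theorem \ref{thm:general}, $N|\E[e_n(\varphi)^2]-\E[\cM^2]|\leq CS^{3/2}/\sqrt N$. Since $\E[\cM^2]=\E[\langle\cM\rangle]$, part (a) follows.

For (b), the increments of $\sqrt{N/S}\,\cM$ are bounded by $C/\sqrt{NS}\to0$. Their conditional variances have a sum that tends to $\sigma^2$ in probability, by \eqref{eq:bracket} and because $S\sqrt M\to\infty$ when $N\to\infty$. These two conditions imply convergence to $\mathcal N(0,\sigma^2)$ by the martingale central limit theorem \citep[Corollary 3.1 and the remarks after it]{hh80}. By \eqref{eq:remainder}, $\sqrt{N/S}\,e_n(\varphi)$ has the same limit. It is bounded in every $L^r$ by Theorem \ref{thm:general}, so its absolute moments converge.
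\end{proof}

\section{Conclusions}

The order of the error of a filter with augmented resampling is determined by the offspring variance of its scheme. The butterfly has $K=MS/(M+1)+O(1/M)$. Among pairwise schemes with $S$ stages this is exactly optimal for $M=1$, by \eqref{eq:KT}, and in general it exceeds the optimum by a factor of order $\min(S,\log_2(2M))$. With more stages, the least $K$ is inversely proportional to $T$ until it is of order one.

We have counted rounds of communication and make no claim about running times on a particular machine. The exact constant in Theorem \ref{thm:tradeoff} remains open, and so does the order of the least $K$ for doubly stochastic schemes when $T$ is much larger than $S$.

\appendix

\section{Proofs for Section \ref{sec:resampling}}

\begin{proof}[Proof of Lemma \ref{lem:cov}]
For $t\geq u$ put $\Sigma_t^{ij}:=\Cov(Y_t^i,Y_t^j\mid\cF_u)$, so that $\Sigma_u=0$. For $t>u$ and $i\neq j$, conditional independence and \eqref{eq:one step} give
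\[
\Sigma_t^{ij}=\sum_{a,b}A_t^{ia}A_t^{jb}\Sigma_{t-1}^{ab}.
\]
Apply this repeatedly from $t=T$, stopping each term when its two indices agree or when it reaches $t=u$. The coefficient of $\Sigma_t^{kk}$ is $q_{ij}(t,k)$, and the terms that reach $t=u$ vanish. The bounds follow from $|Y_t^k|\leq\|g\|\|\varphi\|$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:K}]
Under $\P_0$, follow the indices $J$ backwards from outputs $i$ and $j$. The two paths are independent lineages until they meet, and they coincide afterwards. So $c^{ij}=\P_0(\alpha_T^i=\alpha_T^j)$. Since $\E_0[O^a]=1$,
\[
\sum_{i,j}c^{ij}=\sum_a\E_0[(O^a)^2]=N(K+1).
\]
Next take $\xi_0^k=k$, $g\equiv1$ and $\varphi$ the indicator of $a$. Then $X_T=O^a$, and \eqref{eq:theta} gives
\[
\Var_0(O^a)=\sum_{t=1}^T\sum_k(\mu_t^k)^2\,\E_0\big[\nu_t^k(a)(1-\nu_t^k(a))\big].
\]
Summing over $a$ completes the proof of \eqref{eq:K}.

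We have $c^{ii}=1$. Also $c^{ij}\geq1/N$, because independent lineages end at independent uniform positions. Hence $K\geq1-1/N\geq1/2$, and so $K+1\leq3K$. The number $(\mu_t^k)^2$ is the sum over $i,j$ of the probability that both lineages are at $k$ at index $t$, which is at most $\sum_{i,j}c^{ij}$. Finally, if $\mu_t^k\equiv1$ then \eqref{eq:K} gives $K\leq T$.
\end{proof}

\section{Proofs for Section \ref{sec:filter}}

\begin{proof}[Proof of Lemma \ref{lem:stability}]
By \eqref{ass:mix}, $\bg_p(x)\leq\delta\bg_p(x')$ and $w_p(x)\leq(\delta/\epsilon)w_p(x')$. Both functions have mean one under $\pi_p$, which gives the first two claims. We have $h_{p-1}/w_{p-1}=\widetilde f_p(h_p/w_p)$ for the Markov kernel
\[
\widetilde f_p(x,\mathrm dy):=f(x,\mathrm dy)w_p(y)/f(w_p)(x).
\]
Since $\widetilde f_p(x,\cdot)\geq\epsilon^2\widetilde f_p(x',\cdot)$, this kernel contracts oscillations by the factor $1-\epsilon^2$. So $h_p/w_p$ has oscillation at most $2(1-\epsilon^2)^{n-p}$. It has mean zero under the probability measure $w_p\,\mathrm d\pi_p$, and the last claim follows.
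\end{proof}

\section{Proofs for Section \ref{sec:tradeoff}}

\begin{proof}[Proof of Lemma \ref{lem:entropy}]
Let $\phi(x):=x(\log x)^2/(1-x)$, extended continuously by $\phi(0)=\phi(1)=0$. On $(0,1)$ we have $\phi'=y^2-2y$, where $y=-\log(x)/(1-x)$ is decreasing and at least $1$. So $\phi$ is concave. By the Cauchy--Schwarz and Jensen inequalities,
\[
H(\nu)^2\leq\sum_a\nu(a)(1-\nu(a))\sum_a\phi(\nu(a))\leq G\,d\,\phi(1/d)=G\,\frac{(\log d)^2}{1-1/d}.
\]
For the second bound let $x:=1-\max_a\nu(a)$, so that $x\leq G$. The largest entry contributes $-(1-x)\log(1-x)\leq x$ to $H(\nu)$. The others together contribute at most $x\log(d/x)$. It remains to note that $x\log(\mathrm{e}d/x)$ is increasing on $[0,1]$.
\end{proof}

\section{Proofs for Section \ref{sec:butterfly}}\label{app:butterfly}

\begin{proof}[Proof of Lemma \ref{lem:butterfly}]
Let $\kappa_s:=1-G_s^k$, which by symmetry does not depend on $k$, and let $\kappa_0:=0$. Then $\kappa_s$ is the $\P_0$-probability that two independent draws from the $2M$ particles pooled at stage $s$ have the same ancestor. Draws from different PEs cannot, because their ancestors differ in bit $s$. The draws coincide with probability $1/(2M)$. They are different slots of one PE with probability $\omega:=(M-1)/(2M)$, and then they share an ancestor with probability $\kappa_{s-1}$. Thus $\kappa_s=1/(2M)+\omega\kappa_{s-1}$, so that $\kappa_s=(1-\omega^s)/(M+1)$. The formula follows from $K=\sum_{s=1}^S(1-\kappa_s)$.

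The matrix $P_s$ averages over the $2^sM$ positions that share the bits $x_{s+1},\dots,x_S$, so it is symmetric and idempotent. Also $\sum_{i,j}q_{ij}(s,k)\leq(\mu_s^k)^2=1$. By \eqref{eq:W}, $W^{ab}\leq\sum_{s=1}^SP_s^{ab}$, and so $\sum_bW^{ab}\leq S$.

For $t<S$, $\gamma_t$ is uniform on the $N/2^t$ positions whose PE shares its first $t$ bits with that of the starting point. Hence for $a\neq b$,
\[
c^{ab}\leq\sum_{t=0}^{S-1}\frac{2^t}N\,\ind[\text{the PEs of $a$ and $b$ share their first $t$ bits}].
\]
If $b$ is drawn from row $a$ of $P_s$, the indicator has mean $2^{-\min(s,t)}$. Therefore
\[
\sum_{b\neq a}W^{ab}c^{ab}\leq\frac1N\sum_{s=1}^S\sum_{t=0}^{S-1}2^{\max(t-s,0)}\leq\frac{S^2+m}N\leq\frac3M.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:variation}]
We may assume $\|\psi\|\leq1$. We use the Efron--Stein inequality \citep[Theorem 3.1]{blm13}. It states that the variance of a function of independent variables is at most half the sum, over the variables, of the mean squared change caused by redrawing that variable.

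\emph{Step 1: the effect of one index.} Consider one run of \eqref{eq:algorithm}, conditionally on its input. Fix $(t,k)$. For $s\geq t$, let $I_s^j$ indicate that the path of indices leading back from position $j$ at stage $s$ passes through position $k$ at stage $t$. Redrawing $J_t^k$ can change only the particles $\xi_s^j$ with $s\geq t$ and $I_s^j=1$. Put $Z_s:=\sum_jV_s^jI_s^j$. As in \eqref{eq:one step}, and by double stochasticity, $(Z_s)_{s\geq t}$ is a martingale. It starts from $V_t^k\leq\|g\|$, and
\[
\Var(Z_s\mid\cF_{s-1})\leq\sum_j\E[(V_s^jI_s^j)^2\mid\cF_{s-1}]\leq\|g\|Z_{s-1}.
\]
Consequently
\begin{equation}\label{eq:Z}
\E[Z_s^2\mid\cF_0]\leq S\|g\|^2,\qquad t\leq s\leq S.
\end{equation}

\emph{Step 2: conditioning on $\vzeta_p$.} In the resampling at time $p$,
\[
\theta_{s+1}=\frac12\sum_{k,i,j}B_{s+1}^{ki}B_{s+1}^{kj}V_s^iV_s^j\big(\psi(\xi_s^i)-\psi(\xi_s^j)\big)^2 .
\]
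Redrawing one index of stage $t$ leaves this unchanged for $s<t$, and changes it by at most $4\|\bg_p\|Z_s$ for $s\geq t$. By \eqref{eq:Z}, the mean squared change of $\Theta_p(\psi)$ is at most $CS^3$. There are $NS$ indices, so
\[
\|\Theta_p(\psi)-F\|_2\leq CS^2\sqrt N,\qquad F:=\E[\Theta_p(\psi)\mid\vzeta_p]=\sum_{a\neq b}W^{ab}D(\zeta_p^a,\zeta_p^b).
\]
The formula for $F$ is Proposition \ref{prop:resampling}(a), with $D$ formed from $\bg_p$ and $\psi$. Note that $\pi_p^{\otimes2}(D)=\Var_{\hpi_p}(\psi)$. By Lemma \ref{lem:butterfly}, $0\leq F\leq CNS$, and changing one particle changes $F$ by at most $CS$. If $p=0$ the particles are i.i.d., so $F$ has mean $NK\Var_{\hpi_0}(\psi)$ and variance at most $CNS^2$. The lemma follows in this case, as $S^2/\sqrt N\leq C/\sqrt M$.

\emph{Step 3: conditioning on $\vzeta_{p-1}$.} Let $p\geq1$ and $\Omega:=\{z_{p-1}\geq1/2\}$. Theorem \ref{thm:general} and Markov's inequality give $\P(\Omega^c)\leq C\sqrt{S/N}$. Given $\vzeta_{p-1}$, take variables $\chi^{i,a}\sim f(\zeta_{p-1}^a,\cdot)$, independent of each other and of the resampling indices at time $p-1$. We can realise $\vzeta_p$ as $\zeta_p^i=\chi^{i,\alpha_S^i}$. Redrawing one vector $(\chi^{i,a})_a$ changes at most one particle. Redrawing one index changes at most $Z_S/z_{p-1}$ particles, since all final weights equal $z_{p-1}$. By \eqref{eq:Z} and the Efron--Stein inequality,
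\[
\Var(F\mid\vzeta_{p-1})\leq CNS^4\qquad\text{on }\Omega .
\]

\emph{Step 4: the conditional mean.} With $u_\pm:=\bg_p(1\pm\psi^2)$ and $u_0:=\bg_p\psi$,
\[
D=\tfrac14\,u_+\otimes u_+-\tfrac14\,u_-\otimes u_--u_0\otimes u_0 .
\]
Let $u$ be one of these three functions. Given $\vzeta_{p-1}$, each $u(\zeta_p^a)$ has mean
\[
\eta:=\frac{\pi_{p-1}^N(\bg_{p-1}f(u))}{z_{p-1}}=\pi_p(u)+\frac{e_{p-1}\big(\bg_{p-1}f(u-\pi_p(u))\big)}{z_{p-1}} .
\]
Hence $\E[|\eta^2-\pi_p(u)^2|\ind_\Omega]\leq C\sqrt{S/N}$, by Theorem \ref{thm:general}. For $a\neq b$, the independence of the mutations and Lemma \ref{lem:cov}, applied to the test function $f(u)$, give
\[
\big|\E[u(\zeta_p^a)u(\zeta_p^b)\mid\vzeta_{p-1}]-\eta^2\big|\leq Cc^{ab}\qquad\text{on }\Omega .
\]
Summing against $W^{ab}$ and using Lemma \ref{lem:butterfly}, we get
\[
\E\Big[\big|\E[F\mid\vzeta_{p-1}]-NK\Var_{\hpi_p}(\psi)\big|\,\ind_\Omega\Big]\leq CN\big(1/M+S\sqrt{S/N}\big).
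\]
On $\Omega^c$ we bound $|F-NK\Var_{\hpi_p}(\psi)|$ by $CNS$. Steps 2 to 4 together give
\[
\big\|\Theta_p(\psi)/N-K\Var_{\hpi_p}(\psi)\big\|_1\leq C\big(S^2/\sqrt N+1/M\big)\leq C/\sqrt M.\qedhere
\]
\end{proof}

\end{document}
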